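# Convergence of learning with guard zones: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

*Abstract:* The convergence theorem of Pathak and Pal (1986) for the generalized guard zones algorithm is false as stated. We prove a corrected theorem, with a necessary and sufficient condition for convergence to the true parameters, from a single supermartingale inequality. The condition is then related to the rejection probabilities, and is verified for the mean of an elliptical unimodal class.

*Key words:* Guard zone, stochastic approximation, selection bias, supermartingale.

## 1. Introduction

A recognition system that learns its class parameters recursively needs some protection against doubtful training samples. One safeguard is to ignore every sample that falls outside a 'guard zone' around the current estimate of the mean. Rules of this kind were proposed by Chien (1970) and by Pal et al. (1980). Pathak and Pal (1986) unified them as the Generalized Guard Zones Algorithm (GGA). Their main result, in three propositions, asserts that the estimates converge almost surely to the true values if the gains are square summable and the acceptance probability is bounded away from zero.

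**That result is false, so no proof of it at its stated strength can be given.** Its proof has two gaps. The verification of its condition (B3) treats the acceptance of a sample as independent of the value of that sample. Also, the sum of the gains is never required to diverge.

The same authors later studied guard zones further, in particular with mislabelled samples (Pathak and Pal, 1987; Pal and Pal, 1990, 1992). We have seen only abstracts of these papers, and cannot exclude some overlap with Proposition 2 below.

This note refutes every conclusion of the 1986 propositions and then proves a corrected theorem. For gains with divergent sum, the hypothesis we add is necessary as well as sufficient, so it cannot be weakened. The original argument checks seven conditions of two stochastic approximation theorems, separately for means and for second moments. Ours treats both at once, expands one square, and quotes only the convergence of nonnegative supermartingales. It also shows that the mean-square error tends to zero.

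The tools are classical. The supermartingale device is due to Gladyshev (1965) and Robbins and Siegmund (1971); see Karandikar and Vidyasagar (2023) for its use with biased noise. Splitting off the noise-driven part of a recursion is standard (e.g. Tsitsiklis, 1994). Wang et al. (1997) characterized convergence of stochastic approximation by weighted averages of the noise. The mean of the accepted samples is the flat-kernel mean shift (Cheng, 1995). That trimming shrinks dispersion is familiar in robust statistics, and Agostinelli et al. (2014) obtain consistency of a non-recursive estimator when the filtered fraction vanishes.

## 2. The Generalized Guard Zones Algorithm (GGA)

Let $X_1,X_2,\ldots$ be independent copies of a feature vector $X\in\mathbb R^N$ having a density, mean $\mu$ and dispersion matrix $\Sigma$. The parameter to be learned is $\theta=Ef(X)$, where $f:\mathbb R^N\to\mathbb R^q$ and
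$$v=E|f(X)-\theta|^2<\infty .$$

Fix gains $0<a_k\le1$ and thresholds $\lambda_k>0$. Let $A_k$ be symmetric positive definite matrices, which may depend on $X_1,\ldots,X_k$. If $m_{k-1}$ is the current estimate of the mean, the guard zone at stage $k\ge2$ is
$$G_k=\{x:(x-m_{k-1})'A_k(x-m_{k-1})\le\lambda_k^2\}.$$
Put $I_k=1$ if $X_k\in G_k$, and $I_k=0$ otherwise. We call the zones *predictable* if $A_k$ depends only on $X_1,\ldots,X_{k-1}$.

**Definition.** The *guarded average* of a sequence $z_1,z_2,\ldots$ is given by
$$\langle z\rangle_1=z_1,\qquad \langle z\rangle_k=(1-a_kI_k)\langle z\rangle_{k-1}+a_kI_kz_k .\tag{1}$$

Thus $\langle z\rangle_k$ is a convex combination of $z_1,\ldots,z_k$, with the same weights for every sequence. The GGA estimates are $m_k=\langle X\rangle_k$ and $\theta_k=\langle f(X)\rangle_k$.

Write $E_k$ for expectation given $X_1,\ldots,X_{k-1}$, and set
$$p_k=E_kI_k,\qquad t_k=E_k[I_kf(X_k)]/p_k ,\tag{2}$$
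with $p_1=1$ and $t_1=\theta$. So $p_k$ is the acceptance probability, and $t_k$ is the mean of $f$ over an *accepted* sample.

Pathak and Pal define $p_k$ by conditioning on $m_{k-1}$ alone, but their proofs use it as a probability given the history of the algorithm. The two readings agree when $A_k$ is nonrandom, as it is in all our counterexamples.

### Special cases

(1) *The mean.* Here $f(x)=x$ and $\theta_k=m_k$.

(2) *The mean and the second moments.* Here $f(x)$ lists the coordinates $x_i$ and the products $x_ix_j$, $i\le j$. Then $\theta_k$ consists of $m_k$ and the entries of $C_k=\langle XX'\rangle_k$, and $\Sigma$ is estimated by
$$S_k=C_k-m_{k-1}m_{k-1}' .\tag{3}$$

## 3. Convergence of the algorithm

The hypotheses of Pathak and Pal are:

(C1) $\sum a_k^2<\infty$.

(C2) For some $\delta>0$, $p_k>\delta$ almost surely (a.s.) for all $k$.

(C3) In case (2), $E|X|^4<\infty$. This is our standing assumption $v<\infty$.

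Their Propositions 1 and 2 assert, in cases (1) and (2) respectively, that $\theta_k\to\theta$ a.s. and that $E|\theta_k-\theta|^2$ converges. Their Proposition 3 asserts that $(m_k,S_k)\to(\mu,\Sigma)$ a.s.

We shall need two more conditions:

(C4) $\sum a_k=\infty$.

(C5) $\langle t\rangle_k\to\theta$ a.s.

The original proof in effect assumes $t_k=\theta$ for every $k$, which is a special case of (C5).

Apart from elementary integration theory, we use only the following result.

**Theorem 1** (Doob, 1953). *A nonnegative supermartingale converges a.s. to a finite limit.*

Proposition 1 is the disproof and Proposition 2 is the corrected theorem. Propositions 3 and 4 are supplements that say when (C5) holds.

**Proposition 1.** *There are examples with $N=1$, $A_k=1$ and bounded $X$, satisfying* (C1)–(C3), *in which, respectively:*

(a) (C4) *holds, but $|m_k-\mu|\ge1$ a.s. for all $k$;*

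(b) (C4) *holds, but $E|\theta_k-\theta|^2$ converges neither in case* (1) *nor in case* (2);

(c) *$t_k=\theta$ for all $k$, but $m_k$ does not converge a.s. to $\mu$.*

**Proposition 2.** *Assume* (C1)–(C4). *Then:*

(a) *$\theta_k-\langle t\rangle_k\to0$ a.s. and in mean square.*

(b) *$\theta_k\to\theta$ a.s. if and only if* (C5) *holds, and then $E|\theta_k-\theta|^2\to0$.*

(c) *In case* (2), *$(m_k,S_k)\to(\mu,\Sigma)$ a.s. if and only if* (C5) *holds.*

**Proposition 3.** *Assume* (C1)–(C4).

(a) *If $\langle1-p\rangle_k\to0$ a.s., then* (C5) *holds. This is so whenever $p_k\to1$ a.s., and in particular for predictable zones with $\lambda_k^2/\|A_k\|\to\infty$ a.s.*

(b) *In case* (2), *let the zones be predictable and let $A_k$ converge a.s. to a positive definite matrix $A$. Then, conversely,* (C5) *implies $\langle1-p\rangle_k\to0$ a.s.*

In the setting of (b), therefore, the GGA learns both $\mu$ and $\Sigma$ exactly when its rejection probability tends to zero on average. For the mean alone, symmetry and unimodality can replace this requirement.

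**Proposition 4.** *In case* (1), *assume* (C1), (C2), (C4) *and predictable zones. Let $X$ have density $g((x-\mu)'B(x-\mu))$, where $B$ is positive definite and $g$ is continuous and nonincreasing on $[0,\infty)$, and strictly decreasing where it is positive. Then $m_k\to\mu$ a.s. and in mean square.*

### Proofs of Propositions

We first record the classical supermartingale step.

**Lemma.** *Assume* (C1). *Let $Z_k,D_k\ge0$ be functions of $X_1,\ldots,X_k$, with $EZ_1<\infty$ and*
$$E_kZ_k\le Z_{k-1}-D_k+va_k^2\qquad(k\ge2).$$
*Then $Z_k$ converges a.s. and $EZ_k$ converges, both to finite limits. Moreover $\sum ED_k<\infty$, and hence $\sum D_k<\infty$ a.s.*

**Proof.** The sequence $Z_k+v\sum_{j>k}a_j^2$ is a nonnegative supermartingale, so it converges a.s. by Theorem 1. Its mean is nonnegative and drops by at least $ED_k$ at step $k$. Hence the means converge and $\sum ED_k<\infty$. The added tail sum tends to zero. ∎

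**Proof of Proposition 1.** (a) Let $X$ be uniform on $[-2,-1]\cup[1,2]$, so that $\mu=0$. Take $a_k=1/k$ and $\lambda_k=1$. A zone centred in either interval contains that interval and misses the other. Hence $m_k$ never leaves the interval containing $X_1$. So $p_k=1/2$ for $k\ge2$, while $|m_k|\ge1$. This refutes all three assertions of almost sure convergence.

(b) Let $X$ have density $2x$ on $[0,1]$, so that $\mu=2/3$. Take $a_k=1/k$ and $\lambda_k\in\{1/3,1\}$. Every zone contains a subinterval of $[0,1]$ of length $1/3$, so $p_k\ge1/9$.

Suppose first that $\lambda_k=1$ for all $k>n$. Then all later samples are accepted, and $k\theta_k=n\theta_n+\sum_{j=n+1}^kf(X_j)$. Hence $E|\theta_k-\theta|^2\to0$.

Suppose instead that $\lambda_k=1/3$ for all $k>n$. The function
$$h(m)=E\big[(X-m)\mathbf 1\{|X-m|\le1/3\}\big]$$
is bounded and continuous, and $h(\mu)=4/81$. So there is $K>0$ with $h(m)\ge2/81-K(m-\mu)^2$ for all $m$. For $k>n$,
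$$Em_k-Em_{k-1}=\frac{Eh(m_{k-1})}{k}\ge\frac1k\Big(\frac2{81}-K\,E(m_{k-1}-\mu)^2\Big).$$
Since $Em_k\le1$ and $\sum1/k=\infty$, the error $E(m_k-\mu)^2$ must exceed $\eta=1/(81K)$ infinitely often. The number $\eta$ does not depend on $n$ or on the first $n$ thresholds.

Now choose the thresholds in alternating blocks. Use $\lambda_k=1$ until the mean-square error in case (2) is below $\eta/2$. Then use $\lambda_k=1/3$ until the mean-square error in case (1) exceeds $\eta$, and repeat. Each block is finite, and the resulting sequence is nonrandom. The error in case (1) never exceeds that in case (2), so neither converges.

(c) Take $X$ as in (b), with $\lambda_k=1$ and $a_k=1/k^2$. Every sample is accepted, so $t_k=\theta$. The estimate $m_k$ is a nonrandom linear combination of the samples, in which $X_1$ has weight $\prod_{j=2}^k(1-j^{-2})=(k+1)/(2k)$. Thus $\operatorname{Var}m_k\ge\frac14\operatorname{Var}X$. As $0\le m_k\le1$, almost sure convergence to a constant is impossible. ∎

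**Proof of Proposition 2.** Put $\xi_k=f(X_k)-t_k$ and $e_k=\theta_k-\langle t\rangle_k=\langle\xi\rangle_k$. By (2), $E_k[I_k\xi_k]=0$, and therefore
$$E_k[I_k|\xi_k|^2]+p_k|t_k-\theta|^2=E_k[I_k|f(X_k)-\theta|^2]\le v.\tag{4}$$

Square the recursion $e_k=(1-a_kI_k)e_{k-1}+a_kI_k\xi_k$. The cross term is $2a_k(1-a_k)e_{k-1}'I_k\xi_k$, which has conditional mean zero. Since $(1-a_kI_k)^2\le1-a_kI_k$, (C2) and (4) give
$$E_k|e_k|^2\le|e_{k-1}|^2-\delta a_k|e_{k-1}|^2+va_k^2 .\tag{5}$$

As $E|e_1|^2=v$, the Lemma applies. It shows that $E|e_k|^2$ converges with $\sum a_kE|e_{k-1}|^2<\infty$, and that a.s. $|e_k|^2$ converges with $\sum a_k|e_{k-1}|^2<\infty$. By (C4) both limits are zero. This proves (a), and with it the equivalence in (b).

By (4), every $t_k$, and hence every $\langle t\rangle_k$, lies within $\sqrt{v/\delta}$ of $\theta$. So the convergence in (C5) also holds in mean square, which completes (b). Finally, (3) shows that $(m_k,S_k)\to(\mu,\Sigma)$ is equivalent to $(m_k,C_k)\to(\mu,\Sigma+\mu\mu')$, that is, to $\theta_k\to\theta$. This gives (c). ∎

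**Proof of Proposition 3.** The total weight of $z_1,\ldots,z_n$ in $\langle z\rangle_k$ is $\prod_{j=n+1}^k(1-a_jI_j)$. This is nonincreasing in $k$, and its mean is at most $\prod_{j=n+1}^k(1-\delta a_j)$, which tends to zero. So a.s. this weight tends to zero for every $n$. Consequently, on almost every path, guarded averaging preserves the limit of every convergent sequence.

(a) We have $p_k(t_k-\theta)=-E_k[(1-I_k)(f(X_k)-\theta)]$. The Cauchy–Schwarz inequality gives $|t_k-\theta|^2\le v\delta^{-2}(1-p_k)$. By convexity,
$$|\langle t\rangle_k-\theta|^2\le v\delta^{-2}\langle1-p\rangle_k .$$
This proves the first assertion. The second follows because averaging preserves limits.

For the third, apply Proposition 2(a) and (4) with $f(x)=x$ to see that $m_k$ is a.s. bounded. The zone $G_k$ contains the Euclidean ball of radius $\lambda_k/\|A_k\|^{1/2}$ about $m_{k-1}$, so it eventually contains any given bounded set. For predictable zones, $p_k$ is the mass that the law of $X$ gives to $G_k$. Hence $p_k\to1$.

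(b) By Proposition 2, almost every path has $m_k\to\mu$, $A_k\to A$ and $\langle t\rangle_k\to\theta$. Fix such a path on which averaging preserves limits. Expectations below refer only to a fresh copy of $X$. Put
$$Q=(X-\mu)'A(X-\mu),\qquad Q_k=(X-m_{k-1})'A_k(X-m_{k-1}),$$
so that $E|Q_k-Q|\to0$.

Let $Y=Q_k-EQ_k$. The event $G=\{X\in G_k\}$ has probability $p_k$ and is of the form $\{Y\le r\}$. We claim that
$$-E[Y\mid G]\ge(1-p_k)\,EY^+ .\tag{6}$$
If $r\le0$, the left side is $E[Y^-\mid G]\ge EY^-=EY^+$, because $Y^-$ takes its largest values on $G$. If $r>0$, it is $E[Y^+\mathbf 1_{G^c}]/p_k\ge(1-p_k)EY^+$, because $Y^+$ takes its largest values on $G^c$. This proves (6).

Since $p_k>\delta$, replacing $Q_k$ by $Q$ in $Y$, with $G$ unchanged, alters each side of (6) by $o(1)$. Thus
$$EQ-E[Q\mid X\in G_k]\ge c\,(1-p_k)-o(1),\qquad c=E(Q-EQ)^+ ,$$
and $c>0$ because $X$ has a density. In case (2), $Q=L(f(X))$ for an affine function $L$, so the left side equals $L(\theta)-L(t_k)$. Taking guarded averages gives
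$$c\,\langle1-p\rangle_k\le L(\theta)-L(\langle t\rangle_k)+o(1)\to0 .\qquad∎$$

**Proof of Proposition 4.** An invertible affine change of coordinates preserves the form of the algorithm. We may therefore assume that $\mu=0$ and that $B$ is the identity. Let $\varphi$ be the density, and define
$$\psi(m,x)=\tfrac12\,m'(m-x)\,[\varphi(x)-\varphi(2m-x)].$$
Since $|2m-x|^2-|x|^2=4m'(m-x)$, we have $\psi\ge0$. The inequality is strict whenever $\varphi(x)>0$ and $m'(m-x)\ne0$.

Write $m=m_{k-1}$. The reflection $x\mapsto2m-x$ preserves $G_k$ and reverses the sign of $m'(m-x)$. Hence
$$H_k:=E_k[I_k\,m'(m-X_k)]=\int_{G_k}\psi(m,x)\,dx\ge0 .$$
When $X_k$ is accepted,
$$|m_k|^2=(1-a_k^2)|m|^2-2a_k(1-a_k)\,m'(m-X_k)+a_k^2|X_k|^2 ,$$
and otherwise $m_k=m$. Therefore
$$E_k|m_k|^2\le|m_{k-1}|^2-2a_k(1-a_k)H_k+va_k^2 .$$

By the Lemma, a.s. $|m_k|$ converges and $\sum a_k(1-a_k)H_k<\infty$. Fix such a path. Since $\sum a_k(1-a_k)=\infty$, there is a subsequence along which $H_k\to0$ and $m_{k-1}$ tends to some point $m_*$. For every $T>0$,
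$$\delta<p_k=\int_{G_k}\varphi\le TH_k+\int\big(\varphi(x)-T\psi(m_{k-1},x)\big)^+dx .$$
Dominated convergence along the subsequence gives
$$\delta\le\int\big(\varphi(x)-T\psi(m_*,x)\big)^+dx .$$

If $m_*\ne0$, then $\psi(m_*,x)>0$ for almost every $x$ with $\varphi(x)>0$. The last integral then tends to zero as $T\to\infty$, a contradiction. So $m_*=0$, and since $|m_k|$ converges, $m_k\to0$. Mean-square convergence follows from Proposition 2(b). ∎
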